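\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\Rinf}{\mathbb{R}_*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\runinsec}[1]{\medskip\noindent\textbf{#1.}\ }
\title{Decoding Hidden Markov Models in Linear Time per Observation\\ After Exponential Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each step of the Viterbi algorithm is the $(\max,+)$-product of a fixed real $n\times n$ matrix with a new vector. Cairo, Farina and Rizzi asked how fast this step can be if exponential preprocessing is allowed, and obtained $O(n^{3/2}\sqrt{\log n})$ time. We show that the answer for randomized algorithms is $\Theta(n)$. Every real matrix can be preprocessed in $2^{O(n)}$ time so that its exact product with any vector takes $O(n)$ expected time, using only additions, comparisons, coin flips and pointers. A time-homogeneous Hidden Markov Model is then decoded in the time needed to write down the Viterbi table, for any alphabet and without lookahead. A deterministic variant takes $O(n\log^3 n)$ time per step. We also show that exponential space is not needed to avoid reading the matrix. For integer weights, $O(n^{3/2})$ extra numbers allow every product to be computed deterministically from $O(n^{3/2})$ entries. Thus online $(\max,+)$-multiplication is truly subquadratic in the cell-probe model.
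\end{abstract}

\section{Introduction}

A Hidden Markov Model (HMM) explains a sequence of observations by an unobserved Markov chain, each of whose states emits a random symbol. Such models are standard in coding theory, speech recognition and sequence analysis. We study time-homogeneous models, in which the same transition matrix is used at every step.

\runinsec{Maximum \emph{a posteriori} decoding (\textsc{mapd})}
The \textsc{mapd} problem asks for a most probable state path given the observations. With $n$ states and $m$ observations, the algorithm of Viterbi (1967) fills a table of $mn$ scores in $\Theta(mn^2)$ time. The model is usually known long before the observations, so one may ask how much of the gap between $mn$ and $mn^2$ can be closed by preprocessing it.

For some matrices the gap closes entirely. Monge matrices can be multiplied by a vector in linear time (Aggarwal et al.\ 1987), as can several families of transition matrices used in practice (Felzenszwalb, Huttenlocher and Kleinberg 2004). Pruning rules such as CarpeDiem (Esposito and Radicioni 2009) apply to all models, but may inspect every transition. For an alphabet $\mathcal A$ of small size, one can tabulate all $|\mathcal A|^t$ words of length $t$ and advance by $t$ symbols per multiplication (Lifshits et al.\ 2009). That method waits for $t$ symbols, skips the intermediate scores, and does not apply to continuous observations.

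Cairo, Farina and Rizzi (2016) assumed only time-homogeneity. They isolated the problem of multiplying a fixed real matrix by vectors that arrive one at a time, and solved it in $O(n^2/\log n)$ time per vector after polynomial preprocessing. They proposed the study of exponential preprocessing as an open direction, and proved a first bound of $O(n^{3/2}\sqrt{\log n})$ time with $O(n^{1+\sqrt{n/\log n}})$ preprocessing. More memory does not help their method. It spends $\Theta(t^2\log n)$ time on searches in each block of $t$ columns, and these searches dominate once $t$ exceeds about $\sqrt n$.

Backurs and Tzamos (2017) saved a factor $2^{\Omega(\sqrt{\log n})}$ for models with few distinct transition probabilities. They also proved lower bounds from hypotheses that have since been refuted (Alman and Vassilevska Williams 2026). Jin (2026) obtained a polynomial speedup for the unweighted problem, provided the whole input string is given in advance. The Boolean case of the online problem is the subject of the OMv conjecture (Henzinger et al.\ 2015). If only memory accesses are counted, that case is truly subquadratic (Larsen and Williams 2017), and $\widetilde O(n^{3/2})$ accesses suffice with randomization (Chakraborty, Kamma and Larsen 2018). The reductions of Hu and Polak (2024) carry truly subquadratic access bounds over to several other products, but not to the general $(\max,+)$-product.

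\runinsec{Approach}
Computing the product amounts to locating the vector in an arrangement of hyperplanes. General point location needs a near-linear number of linear tests (Hopkins et al.\ 2020), but each test may involve all $n$ coordinates. Kane, Lovett and Moran (2019) obtain sparse tests for hyperplanes with small integer coefficients, with a polylogarithmic overhead. We use only tests that compare a difference of two coordinates with a precomputed constant, and we show that $O(n)$ of them suffice.

The closest earlier result concerns matrices with entries in $\{0,-\infty\}$. This is the \emph{set maxima} problem, which Goddard, Kenyon, King and Schulman (1993) solved with $O(n)$ expected comparisons, together with the related \emph{local sorting} problem. We follow them in pairing these two problems and in using random samples as pivots. In their setting all rows refer to one ordering of $n$ numbers. With weights there are $n^2$ different numbers, and each row orders the columns differently. We handle this by recursing on the thresholds at which a column would overtake the sample. Each level of the recursion raises the density of the instance to a constant power. The cost depends only on the logarithm of the density, so a constant-factor drop in the number of variables pays for this growth.

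\runinsec{Contributions}
We prove the following.
(i) After $2^{O(n)}$ preprocessing, a real $(\max,+)$-product takes $O(n)$ expected time, which is optimal. More generally, for every $1\le t\le n$, decoding takes $O(mn^2/t)$ expected time after $n^2\,2^{O(t)}$ preprocessing (Theorems~\ref{thm:linear} and~\ref{thm:mapd}).
(ii) A deterministic algorithm takes $O(n\log^3 n)$ time per product in the worst case (Theorem~\ref{thm:det}).
(iii) For integer weights and every $1\le K\le n$, storing $O(Kn)$ extra numbers lets us compute every product after reading $O(n^2/K)$ entries of the matrix (Theorem~\ref{thm:probe}). This tradeoff is optimal up to a logarithmic factor.

These are results about the complexity of the problem. The constants in (i) are very large, and we report no experiments. We do not obtain truly subquadratic running time with polynomial preprocessing.

\section{Preliminaries}

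\subsection{Notation}
Let $\Rinf=\mathbb R\cup\{-\infty\}$. Logarithms are binary, and $\log 0=-\infty$. Adding, subtracting or comparing two reals takes unit time, as does flipping a fair coin or following a pointer. All our randomized algorithms always return the correct answer. Their expected running times hold for every input.

\subsection{Hidden Markov Models and the Viterbi algorithm}
\begin{defn}
A time-homogeneous HMM of size $n$ has states $1,\dots,n$, initial probabilities $\pi(s)$, transition probabilities $P(s,s')$ and emission likelihoods $e_s(y)$. Given observations $y_1,\dots,y_m$, the \textsc{mapd} problem is to find states $s_1,\dots,s_m$ that maximize
\[
\pi(s_1)\prod_{r=2}^m P(s_{r-1},s_r)\prod_{r=1}^m e_{s_r}(y_r).
\]
\end{defn}

We assume that all probabilities are supplied as logarithms. The $n$ numbers $\log e_s(y_r)$ may be arbitrary, and may be revealed only at step $r$. The Viterbi algorithm sets $v_1[s]=\log\pi(s)+\log e_s(y_1)$ and
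\begin{equation}\label{eq:viterbi}
v_r[s]=\log e_s(y_r)+\max_{s'}\{\log P(s',s)+v_{r-1}[s']\}.
\end{equation}
If a maximizing $s'$ is kept for every $r$ and $s$, an optimal path is recovered in $O(m+n)$ time by tracing back from a largest entry of $v_m$.

\section{The online multiplication problem}

\begin{prob}[Online $(\max,+)$-multiplication]\label{prob:mul}
Preprocess $A\in\Rinf^{n\times n}$ so that, given $b\in\Rinf^n$, one can compute
\[
(A*b)[i]=\max_j\{A[i,j]+b[j]\}
\]
and a maximizing column $j$ for every row $i$.
\end{prob}

The next reduction is that of Cairo, Farina and Rizzi (2016), with square blocks in place of narrow ones.

\begin{lem}\label{lem:blocks}
Let $1\le t\le n$. Suppose that Problem~\ref{prob:mul} for $t\times t$ matrices takes time $T(t)\ge t$ after preprocessing time $U(t)$. Then \textsc{mapd} takes $O((n/t)^2\,T(t))$ time per observation, after $O(n^2+(n/t)^2\,U(t))$ preprocessing.
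\end{lem}
\begin{proof}
Put $A[s,s']=\log P(s',s)$. Equation~\eqref{eq:viterbi} consists of the product $A*v_{r-1}$ and $n$ further additions. Pad $A$ with $-\infty$, cut it into $\lceil n/t\rceil^2$ blocks, and preprocess each block. To multiply, query every block and keep the best result in each row.
\end{proof}

\section{From multiplication to two-variable tests}

We remove infinities and ties with the device of Cairo, Farina and Rizzi (2016). Work in the group $\mathbb Z\times\mathbb R\times\mathbb Z$, ordered lexicographically. In both $A$ and $b$, replace a real $a$ by $(0,a,0)$ and replace $-\infty$ by $(-1,0,0)$. Then put $x_j=b[j]+(0,0,j)$. The column that maximizes $A[i,j]+x_j$ also maximizes the original sum.

A \emph{constant} is a group element whose third coordinate is zero. A vector $x$ is \emph{admissible} if its entries have distinct third coordinates. The vector just defined is admissible, and so is its negative. All vectors in this section and the next two are admissible.

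\begin{defn}
A \emph{term} is an expression $x_j+c$, where $c$ is a constant, called its \emph{offset}. A \emph{test} compares two terms with different variables. A \emph{strategy} is a procedure that may flip coins and that accesses $x$ only through tests. Its \emph{cost} is the number of tests and coin flips. All its other work is called \emph{bookkeeping}.
\end{defn}

Terms with different variables are never equal. Terms with the same variable are ordered by their offsets, at no cost. As in Fredman (1976), a test can be read as a comparison of $x_j-x_h$ with a constant. We will give strategies for two problems.

\begin{prob}[Batch of tests]\label{prob:batch}
Given at most $k\Delta$ tests on at most $k$ variables, determine all their outcomes.
\end{prob}

\begin{prob}[Row selection]\label{prob:top}
Given at most $k\Delta$ \emph{rows}, each a finite set of terms, on at most $k$ variables in total, list the $\Delta$ largest terms of every row in order. A row with fewer than $\Delta$ terms is listed entirely.
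\end{prob}

In both problems $\Delta\ge 2^{15}$ is an integer, while the upper bound $k$ may be any positive real. Multiplication is solved by Problem~\ref{prob:top} with $k=n$, $\Delta=2^{15}$ and the rows $\{x_j+A[i,j]:1\le j\le n\}$.

Bookkeeping depends on $x$ only through the outcomes of earlier tests. It can therefore be done in advance.

\begin{lem}\label{lem:compile}
Let $C$ be a fixed integer. Suppose that a strategy finds the maximizing columns of $A$ at expected cost at most $Cn$, for every $x$. Suppose also that its bookkeeping takes $2^{O(n)}$ time for as long as its cost is at most $2Cn$. Then Problem~\ref{prob:mul} can be solved in $O(n)$ expected time after $2^{O(n)}$ preprocessing.
\end{lem}
\begin{proof}
Build a binary tree of depth at most $2Cn$. A node corresponds to a sequence of outcomes of tests and coin flips. Simulate the strategy on these outcomes and label the node with its next action: a test, a coin flip, or the final list of columns. Label the node \emph{fail} if it has depth $2Cn$ and the strategy has not finished. Some sequences of outcomes are produced by no vector. Their nodes are never reached, and we label them \emph{fail} if the simulation breaks down or exceeds its time bound. The construction takes $2^{O(n)}$ time.

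Given $b$, form $x$ and walk down from the root, performing the action at each node in constant time. At a list of columns, output the $n$ corresponding sums. At \emph{fail}, start again. Each walk takes $O(n)$ time. By Markov's inequality it succeeds with probability at least $1/2$, independently of earlier walks.
\end{proof}

\section{An $O(n)$ algorithm}

Both strategies use the same sampling step. To \emph{draw a sample} from at most $k$ variables, select each one independently with probability $1/128$, and repeat until at most $k/64$ are selected. The following estimate is of the standard kind (Clarkson and Shor 1989).

\begin{lem}\label{lem:sample}
Drawing a sample has expected cost $O(k)$. Fix a list of distinct variables and an integer $\ell\ge1$. Let $Z$ be the number of variables that precede the $\ell$-th sampled variable of the list, or the length of the list if fewer than $\ell$ of its variables are sampled. Then $\E Z\le 256\ell$ and $\E Z^2\le 2^{16}\ell^2$.
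\end{lem}
\begin{proof}
One trial uses at most $7k$ coins, and it is accepted with probability at least $1/2$ by Markov's inequality. In a single trial, $Z$ is stochastically dominated by a sum of $\ell$ independent geometric variables of mean $128$. This sum has mean $128\ell$ and second moment at most $2(128\ell)^2$. Conditioning on acceptance at most doubles both quantities.
\end{proof}

\begin{lem}\label{lem:batch}
Problem~\ref{prob:batch} has a strategy of expected cost $O(k\log\Delta)$.
\end{lem}
\begin{proof}
With fewer than two variables there is nothing to do. Otherwise we choose pivot variables and use them to decide most tests by transitivity.

\runinsec{Pivots}
Call a variable \emph{crowded} if it occurs in more than $128\Delta$ of the tests. Since a test has two variables, at most $k/64$ variables are crowded. Draw a sample, and let $R$ be the set of indices of the sampled and the crowded variables. Then $|R|\le k/32$.

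If $x_j$ is not crowded, write each test that involves it as a comparison of $x_j$ with a term. Let $T_j$ be the set of these terms, so that $|T_j|\le128\Delta$. For $j\notin R$, let $P_j$ be the set of terms in $T_j$ whose variable has its index in $R$, and put
\[
Q_j=P_j\ \cup\ \{\tau+c:\ x_h+c\in T_j,\ h\notin R,\ \tau\in P_h\}.
\]
The terms of $Q_j$ use only variables from $R$, and $|Q_j|\le128\Delta+(128\Delta)^2\le\Delta^3$.

\runinsec{The strategy}
There are three steps.
\begin{enumerate}
\item Make one recursive call on the variables of $R$. Its tests are the given tests with both variables in $R$, and all tests between two terms of the same set $Q_j$. There are at most $k\Delta+k\Delta^6/2\le(k/32)\Delta^7$ of these, so the call has parameters $(k/32,\Delta^7)$. Afterwards every $Q_j$ is sorted.
\item For every $j\notin R$, locate $x_j$ in $Q_j$ by binary search. Every given test with a variable in $R$ is now decided.
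\item For $h\notin R$, call a term $\sigma\in T_h\setminus P_h$ \emph{open} if no term of $P_h$ lies between $x_h$ and $\sigma$. For each pair $(h,j)$ such that $T_h$ has an open term with variable $x_j$, locate $x_h$ by binary search among all terms of $T_h$ with that variable.
\end{enumerate}

We check that the open terms can be recognized after Step 2. Let $\sigma=x_j-c\in T_h\setminus P_h$ and $\tau\in P_h$. Then $j\notin R$ and $x_h+c\in T_j$, so $\tau+c\in Q_j$. Step 2 has therefore determined the order of $\sigma$ and $\tau$, as well as that of $x_h$ and $\tau$. If $\sigma$ is not open, the order of $x_h$ and $\sigma$ follows by transitivity. If it is open, Step 3 finds this order. Hence all tests are decided.

\runinsec{Cost analysis}
Fix $x$ and a variable $x_h$ that is not crowded. List the variables that have a term of $T_h$ above $x_h$, in increasing order of their lowest such term. This list does not depend on the sample. If a sampled variable precedes $x_j$, it supplies a term of $P_h$ between $x_h$ and every term of $x_j$ above $x_h$. So a variable with an open term above $x_h$ precedes all sampled variables of the list. By Lemma~\ref{lem:sample}, the expected number of such variables is at most $256$. The same holds below $x_h$.

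Steps 2 and 3 thus make $O(k)$ binary searches in expectation, each of cost $O(\log\Delta)$. Let $F(k,\Delta)$ be the supremum of the expected cost over all instances and vectors. For an absolute constant $c$,
\[
F(k,\Delta)\le F(k/32,\Delta^7)+ck\log\Delta,
\]
and $F=0$ when $k<2$. Therefore $F(k,\Delta)\le ck\log\Delta\sum_{r\ge0}(7/32)^r=O(k\log\Delta)$.
\end{proof}

Rows may be arbitrarily long, so Problem~\ref{prob:top} cannot be handed directly to Lemma~\ref{lem:batch}. The next proof first cuts the rows down to $\Delta^{O(1)}$ candidates on average.

\begin{lem}\label{lem:top}
Problem~\ref{prob:top} has a strategy of expected cost $O(k\log\Delta)$.
\end{lem}
\begin{proof}
With fewer than two variables, the offsets determine the answer. Otherwise, in every row keep only the $\Delta$ largest terms of each variable. This costs nothing and does not change the answer.

\runinsec{The strategy}
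All recursive calls below have parameters $(k/64,\Delta^3)$. They have at most $k\Delta\le(k/64)\Delta^3$ rows, as required.
\begin{enumerate}
\item Draw a sample, with index set $R$. Recurse on the rows restricted to the sampled variables. Call row $i$ \emph{full} if it has at least $\Delta$ terms with sampled variables, and let $\theta_i$ be the $\Delta$-th largest of them.

If $j\notin R$ and $x_j$ occurs in row $i$, let $c_{ij}$ be its largest offset there. Call $(i,j)$ a \emph{conflict} if row $i$ is not full or if $x_j+c_{ij}>\theta_i$.

\item For every $j\notin R$, form the set of thresholds
\[
\Theta_j=\{\theta_i-c_{ij}:\ \text{row $i$ is full and contains }x_j\}.
\]
These are known terms in the sampled variables. Regard the sets $\Theta_j$ as the rows of a new instance, and find the $\Delta^3$ \emph{smallest} terms of each. This is one recursive call on the negated terms, with the variables $-x_r$ for $r\in R$.

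\item For every $j\notin R$, locate $x_j$ by binary search in the list returned for $\Theta_j$. Call $j$ \emph{heavy} if $x_j$ exceeds $\Delta^3$ terms of that list, and \emph{light} otherwise. If more than $k/64$ indices are heavy, discard this attempt and return to Step 1.

\item Recurse on the original rows restricted to the heavy variables.

\item The \emph{candidates} of row $i$ are its $\Delta$ largest sampled terms, its $\Delta$ largest heavy terms, and all its terms whose variable $x_j$ is light and forms a conflict $(i,j)$. Sort the candidates of all rows by one application of Lemma~\ref{lem:batch}, whose tests compare the pairs of candidates from the same row. Output the $\Delta$ largest candidates of each row.
\end{enumerate}

\runinsec{Correctness}
If $j$ is light, Step 3 identifies every term of $\Theta_j$ below $x_j$. All conflicts involving $j$ are then known, so Step 5 can be carried out. Now take one of the $\Delta$ largest terms of row $i$. If its variable is sampled or heavy, it is clearly a candidate. If its variable is light and the row is full, the term exceeds $\theta_i$, since otherwise $\Delta$ sampled terms would exceed it. If the row is not full, the variable forms a conflict by definition. In every case the term is a candidate.

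\runinsec{Number of conflicts}
Fix $x$, and let $Z_i$ be the number of conflicts of row $i$ in one attempt. List the variables of this row in decreasing order of their largest term. If $\Delta$ sampled variables precede $x_j$, then the row is full and $\theta_i>x_j+c_{ij}$, so $(i,j)$ is not a conflict. Lemma~\ref{lem:sample} gives
\[
\E Z_i\le256\Delta,\qquad \E Z_i^2\le2^{16}\Delta^2 .
\]
A heavy index takes part in at least $\Delta^3$ conflicts. The expected number of heavy indices is therefore at most
\[
k\Delta\cdot256\Delta/\Delta^3\le k/128 .
\]
By Markov's inequality, an attempt passes Step 3 with probability at least $1/2$.

\runinsec{Cost analysis}
Row $i$ has at most $(Z_i+2)\Delta$ candidates. So Step 5 submits at most $N=\sum_i(Z_i+2)^2\Delta^2$ tests. Conditioning on the success of the attempt at most doubles the expectation of $N$, which gives $\E N=O(k\Delta^5)$. We apply Lemma~\ref{lem:batch} with parameters $k$ and $\max\{\Delta,\lceil N/k\rceil\}$. By concavity of the logarithm, its expected cost is $O(k\log\Delta)$.

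Let $G(k,\Delta)$ be the supremum of the expected total cost. An attempt consists of a sample, two recursive calls and at most $k$ binary searches. Attempts use fresh coins, and attempt number $r+1$ takes place with probability at most $2^{-r}$. Their total expected cost is thus at most twice that of one attempt. Step 4 adds one more recursive call. For an absolute constant $c'$,
\[
G(k,\Delta)\le5\,G(k/64,\Delta^3)+c'k\log\Delta,
\]
and $G=0$ when $k<2$. Therefore $G(k,\Delta)\le c'k\log\Delta\sum_{r\ge0}(15/64)^r=O(k\log\Delta)$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:linear}
Every matrix $A\in\Rinf^{n\times n}$ can be preprocessed deterministically in $2^{O(n)}$ time and space so that, for every $b\in\Rinf^n$, the product $A*b$ and its maximizing columns are computed in $O(n)$ expected time.
\end{thm}
\begin{proof}
Lemma~\ref{lem:top}, with $k=n$ and $\Delta=2^{15}$, gives a strategy of expected cost $O(n)$. To apply Lemma~\ref{lem:compile}, we bound its bookkeeping.

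Consider a call reached through $a$ levels of the recursion in Lemma~\ref{lem:top}, followed by $d$ levels of the recursion in Lemma~\ref{lem:batch}. Its first parameter is $n/(64^a32^d)$. Only calls with at least two variables recurse, so $64^a32^d\le32n$. After $a$ levels we have $\log\Delta=15\cdot3^a$. In Step 5 we always have $N/k\le(n+2)^2\Delta^3$. Hence the logarithm of the second parameter of the call is
\[
O\bigl(7^d(3^a+\log n)\bigr)=O(n^{0.6}\log n),
\]
because $3\le64^{0.6}$ and $7\le32^{0.6}$.

A call with second parameter $\Delta$ receives at most $n\Delta$ tests, or at most $n\Delta$ rows of at most $n\Delta$ terms each. Its own bookkeeping per sampling trial is polynomial in $n\Delta$, and hence is $2^{o(n)}$. Every sampling trial flips a coin and gives rise to a bounded number of direct subcalls. While the cost is $O(n)$, there are therefore only $O(n)$ trials and calls, and the total bookkeeping is $2^{o(n)}$.
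\end{proof}

The running time is optimal, since the output has $n$ entries. The size $2^{O(n)}$ is also optimal for a tree whose leaves list the maximizing columns. To see this, let $A[i,j]=ij$, and let $w$ be any nondecreasing map from rows to columns. Choose $b$ with
\[
b[j]-b[j+1]=\tfrac12+|\{i:w(i)\le j\}| .
\]
In row $i$, column $j+1$ beats column $j$ exactly when $j<w(i)$. So $w(i)$ is the unique maximizing column, and the tree needs at least $\binom{2n-1}{n}$ leaves. This argument says nothing about other kinds of data structure.

\begin{thm}\label{thm:mapd}
For every $1\le t\le n$, a time-homogeneous HMM of size $n$ can be preprocessed in $n^2\,2^{O(t)}$ time so that every sequence of $m$ observations is decoded exactly in $O(mn^2/t)$ time. The bound holds in expectation and with probability $1-2^{-\Omega(m)}$. Each score vector $v_r$ is computed before $y_{r+1}$ is read. In particular, $t=n$ gives time $O(mn)$.
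\end{thm}
\begin{proof}
Combine Theorem~\ref{thm:linear} with Lemma~\ref{lem:blocks}. At most $M=m\lceil n/t\rceil^2$ block products are needed. Each walk in Lemma~\ref{lem:compile} takes $O(t)$ time, and succeeds with probability at least $1/2$ whatever happened before it. By a Chernoff bound, more than $4M$ walks are needed with probability $2^{-\Omega(M)}$.
\end{proof}

The choices $t=\Theta(\log n)$ and $t=\Theta(\sqrt{n/\log n})$ recover, with randomization, the two running times of Cairo, Farina and Rizzi. In the second case the exponent of the preprocessing time is smaller by a factor of order $\log n$.

\section{A deterministic algorithm}

Coins can be avoided at a polylogarithmic price. The argument is the point-location method of Meiser (1993), with variables eliminated as in the vertical decomposition of Ezra and Sharir (2017). It is fast here because eliminating a variable from two-variable inequalities again gives two-variable inequalities.

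\begin{thm}\label{thm:det}
Problem~\ref{prob:mul} can be solved deterministically in $O(n\log^3 n)$ worst-case time after $2^{O(n\log^3 n)}$ preprocessing. Hence \textsc{mapd} can be solved deterministically in $O(mn\log^3n)$ time after the same preprocessing.
\end{thm}
\begin{proof}
Let $H$ be the set of at most $n^3$ tests between two terms of the same row. Their outcomes determine the product. We write each outcome as a weak inequality between terms.

\runinsec{Elimination}
Given $S\subseteq H$, perform all its tests, obtaining $|S|$ true inequalities. Then repeat the following while at least two variables remain.

Choose a remaining variable $x_j$ that occurs in the fewest current inequalities. Write these as lower bounds $\lambda\le x_j$ and upper bounds $x_j\le\mu$. Use tests to find a largest lower bound $\lambda^*$ and a smallest upper bound $\mu^*$, where they exist. Remove the inequalities $\lambda^*\le x_j$ and $x_j\le\mu^*$, and add them to a \emph{record} $B$. Replace every other lower bound by $\lambda\le\lambda^*$, and every other upper bound by $\mu^*\le\mu$. Discard inequalities that have the same variable on both sides. The variable $x_j$ is now eliminated.

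All the inequalities remain true, and their number never grows. When $k$ variables remain, the chosen one occurs in at most $2|S|/k$ inequalities. So the whole procedure makes $O(|S|\log n)$ tests.

Say that a record \emph{decides} a test if one of its outcomes follows by adding up a chain of recorded inequalities that visits no variable twice. By backward induction over the eliminations, each inequality obtained from $S$ follows from a chain in $B$. Since $x$ satisfies $B$, removing a cycle from a chain does not weaken its conclusion. Thus $B$ decides every test of $S$.

\runinsec{Counting records}
Each current inequality descends from one outcome of one test in $H$. It is determined by that outcome and by the part of the record written so far. A record can therefore be encoded by the order of elimination and at most two such outcomes per variable. There are at most
\[
\Gamma=n!\,(2n^3+1)^{2n}=2^{O(n\log n)}
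\]
encodings, and the set of encodings does not depend on $S$ or $x$.

\runinsec{Halving}
Let $H'\subseteq H$ be the nonempty set of tests whose outcomes are still unknown. Draw $s=\lceil\log\Gamma\rceil+1$ of them independently and uniformly. A fixed record that decides at most half of $H'$ decides all the drawn tests with probability at most $2^{-s}$. By a union bound, there is a set $S\subseteq H'$ of at most $s$ tests such that every encodable record that decides all of $S$ decides more than half of $H'$.

Running the elimination on this set costs $O(n\log^2n)$ tests and halves $H'$. After $O(\log n)$ rounds all outcomes are known. The set $S$ depends only on $A$ and $H'$, and exhaustive search finds it in $2^{O(n\log^2n)}$ time. As in Lemma~\ref{lem:compile}, we store the strategy as a binary tree, now of depth $O(n\log^3n)$ and without restarts. Lemma~\ref{lem:blocks} gives the statement on decoding.
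\end{proof}

\section{Reading only $O(n^{3/2})$ transitions}

We now keep the space close to $n^2$ and count only memory accesses, as in the cell-probe model. The entries of $A$ and $b$ are $-\infty$ or integers of absolute value at most $W$. A memory cell has $\Theta(\log(nW))$ bits.

In the Boolean case, Larsen and Williams (2017) store a list of all-zero submatrices, and the list stays short because an entry can be newly covered only once. We store solved queries instead, each of which gives an upper bound on every entry of $A$. An upper bound can be improved many times, so the list has to be chosen differently.

We use the following lemma. Its argument comes from the study of stable committees (Cheng et al.\ 2019; Jiang, Munagala and Wang 2020), and we include the proof for completeness. Let $X$ and $E$ be finite nonempty sets, and let $z_e(x)$ be a number for each $e\in E$ and $x\in X$. For a list $L$ of elements of $X$, put $u_e(L)=\min_{y\in L}z_e(y)$, with $\min\emptyset=+\infty$. Say that $x$ \emph{beats} $L$ at $e$ if $z_e(x)<u_e(L)$.

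\begin{lem}\label{lem:stable}
For every integer $K\ge1$ there is a list $L$ of length $O(K)$ such that every $x\in X$ beats $L$ at no more than $7|E|/K$ elements of $E$.
\end{lem}
\begin{proof}
We first prove a claim. For every $F\subseteq E$ and $h\ge1$, there are a list of length $h$ and a set $F'\subseteq F$ with $|F'|\ge|F|/2$ such that every $x$ beats the list at no more than $2|F|/h$ elements of $F'$.

Suppose that $x$ and the $h$ members of a list are drawn independently from the same distribution on $X$. By symmetry, $x$ beats the list at a given $e$ with probability at most $1/(h+1)$. By the minimax theorem, there is then a random list $L'$ of length $h$ that every fixed $x$ beats at no more than $|F|/h$ elements of $F$ in expectation.

Let $\tau_e$ be a median of $u_e(L')$. If $z_e(x)<\tau_e$, then $x$ beats $L'$ at $e$ with probability at least $1/2$. So for every $x$, at most $2|F|/h$ elements $e\in F$ satisfy $z_e(x)<\tau_e$. On the other hand, $u_e(L')\le\tau_e$ holds with probability at least $1/2$ for each $e$. Some value of $L'$ therefore satisfies this inequality on a set $F'$ containing at least half of $F$. If $x$ beats that list at $e\in F'$, then $z_e(x)<\tau_e$. This proves the claim.

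Start with $F=E$ and perform $\lceil\log K\rceil$ rounds, numbered from $0$. In round $r$, apply the claim with $h=\lceil K(3/4)^r\rceil$ and remove $F'$ from $F$. Let $L$ be the concatenation of the lists, which has length $O(K)$. At the start of round $r$ we have $|F|\le|E|/2^r$, and at most $|E|/K$ elements remain at the end. To beat $L$ at $e$, one must beat each of its parts there. So every $x$ beats $L$ at no more than
\[
\frac{|E|}{K}+\sum_{r\ge0}\frac{2|E|}{K}\Bigl(\frac23\Bigr)^r=\frac{7|E|}{K}
\]
elements.
\end{proof}

\begin{thm}\label{thm:probe}
For every matrix $A$ as above and every $1\le K\le n$, there is a table of $O(Kn)$ cells with the following property. For every $b$, a deterministic algorithm computes $A*b$ and its maximizing columns after reading the table and $O(n^2/K)$ entries of $A$. With $K=\lceil\sqrt n\,\rceil$, it reads $O(n^{3/2})$ cells in total.
\end{thm}
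\begin{proof}
Replace $-\infty$ by $-3W-1$, so that sums involving it are smaller than all other sums. Then replace $A[i,j]$ by $nA[i,j]+j$, and put $x=nb$. Every row now has a unique maximizing column $w_i(x)$, which is also valid for the original input. Let $c_i(x)$ be the maximum, and let $X$ be the finite set of all possible vectors $x$. Define
\[
z_{ij}(x)=\begin{cases}c_i(x)-x_j&\text{if }j=w_i(x),\\ c_i(x)-x_j-1&\text{otherwise.}\end{cases}
\]
All values are integers, so $A[i,j]\le z_{ij}(x)$ for every $x\in X$.

Apply Lemma~\ref{lem:stable}, taking for $E$ the set of $n^2$ positions of the matrix. For each $y\in L$, store the three vectors $y$, $c(y)$ and $w(y)$. This table has $O(Kn)$ cells and determines all the upper bounds $u_{ij}=u_{ij}(L)\ge A[i,j]$.

Given $x$, process each row $i$ as follows. Read its entries in nonincreasing order of $u_{ij}+x_j$. Stop as soon as the largest sum $A[i,j]+x_j$ found so far is at least the next bound, or the row is exhausted. No unread entry can give a larger sum, so the answer is correct.

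The maximizing column has a bound of at least $c_i(x)$. The scan therefore stops before any column with a smaller bound, and every entry read satisfies $u_{ij}+x_j\ge c_i(x)$. If $j\ne w_i(x)$, this gives $u_{ij}>z_{ij}(x)$, so $x$ beats $L$ at $(i,j)$. Hence at most $n+7n^2/K$ entries are read.
\end{proof}

Chakraborty, Kamma and Larsen (2018, Theorem 1.2) prove a lower bound for the Boolean case. If $n\le r\le n^2/4$, any scheme that stores $r$ bits beside the matrix must read $\Omega(n^3/r)$ entries in the worst case. Boolean products are the case of entries in $\{0,-\infty\}$, where our table has $r=O(Kn\log n)$ bits. So in this range the tradeoff of Theorem~\ref{thm:probe} is optimal up to a factor $O(\log n)$. The theorem also gives a deterministic version of their randomized upper bound.

For decoding, Theorem~\ref{thm:probe} is an exact pruning rule with a worst-case guarantee: at each step it inspects $O(\sqrt n)$ transitions per state on average. It is not a bound on running time. The table is obtained by solving an exponentially large game, and the work of ordering the bounds is not counted.

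\section{Conclusion and future works}

After exponential preprocessing, an arbitrary real transition matrix costs no more per Viterbi step than a Monge matrix, up to a constant factor. Quadratically many comparisons are therefore never necessary in a step. By Theorem~\ref{thm:probe}, neither are quadratically many memory accesses, even when the space is close to the size of the model. Several questions remain.
\begin{itemize}
\item Can near-linear time be reached with $2^{O(n^{1-\varepsilon})}$ preprocessing, for some $\varepsilon>0$?
\item Can Theorem~\ref{thm:linear} be derandomized with no loss? This would include a deterministic solution of the set maxima problem with $O(n)$ comparisons.
\item Can the entries read in Theorem~\ref{thm:probe} be listed in truly subquadratic time? Listing them is a dominance reporting problem in $O(K)$ dimensions, with only $O(n^2/K)$ pairs to report.
\item Can polynomial space reduce the number of memory accesses to $O(n^{3/2-\varepsilon})$?
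\end{itemize}

\section{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aggarwal, A.; Klawe, M.; Moran, S.; Shor, P.; and Wilber, R. 1987. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2.

Alman, J., and Vassilevska Williams, V. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Backurs, A., and Tzamos, C. 2017. Improving Viterbi is hard: Better runtimes imply faster clique algorithms. In \emph{ICML}. arXiv:1607.04229.

Cairo, M.; Farina, G.; and Rizzi, R. 2016. Decoding hidden Markov models faster than Viterbi via online matrix-vector $(\max,+)$-multiplication. In \emph{AAAI}. arXiv:1512.00077.

Chakraborty, D.; Kamma, L.; and Larsen, K. G. 2018. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. In \emph{STOC}. arXiv:1711.04467.

Cheng, Y.; Jiang, Z.; Munagala, K.; and Wang, K. 2019. Group fairness in committee selection. In \emph{EC}.

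Clarkson, K. L., and Shor, P. W. 1989. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry} 4.

Esposito, R., and Radicioni, D. P. 2009. CarpeDiem: Optimizing the Viterbi algorithm and applications to supervised sequential learning. \emph{Journal of Machine Learning Research} 10.

Ezra, E., and Sharir, M. 2017. A nearly quadratic bound for the decision tree complexity of $k$-SUM. In \emph{SoCG}.

Felzenszwalb, P. F.; Huttenlocher, D. P.; and Kleinberg, J. M. 2004. Fast algorithms for large-state-space HMMs with applications to web usage analysis. In \emph{Advances in Neural Information Processing Systems 16}.

Fredman, M. L. 1976. New bounds on the complexity of the shortest path problem. \emph{SIAM Journal on Computing} 5.

Goddard, W.; Kenyon, C.; King, V.; and Schulman, L. J. 1993. Optimal randomized algorithms for local sorting and set-maxima. \emph{SIAM Journal on Computing} 22.

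Henzinger, M.; Krinninger, S.; Nanongkai, D.; and Saranurak, T. 2015. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In \emph{STOC}.

Hopkins, M.; Kane, D.; Lovett, S.; and Mahajan, G. 2020. Point location and active learning: Learning partitions almost optimally. In \emph{FOCS}.

Hu, B., and Polak, A. 2024. Non-Boolean OMv: One more reason to believe lower bounds for dynamic problems. arXiv:2409.15970.

Jiang, Z.; Munagala, K.; and Wang, K. 2020. Approximately stable committee selection. In \emph{STOC}.

Jin, C. 2026. A note on NFA acceptance. arXiv:2612.28350.

Kane, D. M.; Lovett, S.; and Moran, S. 2019. Near-optimal linear decision trees for $k$-SUM and related problems. \emph{Journal of the ACM} 66.

Larsen, K. G., and Williams, R. 2017. Faster online matrix-vector multiplication. In \emph{SODA}. arXiv:1605.01695.

Lifshits, Y.; Mozes, S.; Weimann, O.; and Ziv-Ukelson, M. 2009. Speeding up HMM decoding and training by exploiting sequence repetitions. \emph{Algorithmica} 54.

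Meiser, S. 1993. Point location in arrangements of hyperplanes. \emph{Information and Computation} 106.

Viterbi, A. J. 1967. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. \emph{IEEE Transactions on Information Theory} 13.
\par}

\end{document}
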